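# Testing Whether a High-dimensional Matrix-valued Time Series Can Be Segmented

Claude

*Autonomous unpublished manuscript*

**Abstract.** Segmentation methods seek a linear transformation that splits a matrix-valued time series into small uncorrelated parts. Such a transformation need not exist, and we study how many observations it takes to find out. We consider $p\times q$ Gaussian series with well-conditioned spectral density and geometrically decaying autocovariances. The null hypothesis is that the columns can be transformed into groups of at most $b$ columns that are uncorrelated up to a given lag. The alternative is at a fixed distance from it, and $b$ is fixed. No eigen-gap or sparsity is assumed. When $p\ge\max(4,q^{2/(b+1)^2})$ and $\log p\le\sqrt q$, the minimax sample size has exact order $\sqrt q+q/p$, attained by an exhaustive search. We also give a polynomial-time test that never looks for the transformation. It needs $O(q^{1-c_b}+\log p)$ observations, with $c_b>0$, if the row covariance is known, and a further $(q/p)\,\mathrm{polylog}\,q$ otherwise. No test valid for all $p$ can have $c_b>2/(b+1)^2$. The polynomial-time test rests on a stability theorem: a bounded family of arbitrarily many matrices that satisfies finitely many identities of $b\times b$ matrices, up to an inverse polylogarithmic error, is nearly jointly block-diagonal. The upper bounds extend to tensor-valued series.

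## 1 Introduction

A $p\times q$ matrix observed over time has $p^2q^2$ autocovariances at each lag, and some reduction is needed before it can be modelled. Factor models achieve this by discarding directions. Segmentation keeps all directions and changes coordinates, so that the series falls into small uncorrelated pieces. Chang, Guo and Yao (2018) developed this idea for vector series. Gao (2020) carried it to matrices and tensors by transforming one mode at a time, under the model
$$\mathbf Y_t=\mathbf X_t\mathbf A^{\rm T},\tag{1.1}$$
where the columns of $\mathbf X_t$ form uncorrelated groups. Han, Chen, Zhang and Yao (2024) treated rows and columns simultaneously, and Virta and Nordhausen (2017) studied groups of size one. On the algebraic side, Maehara and Murota (2011) and Cai and Li (2021) recover a joint block structure under small perturbations.

The recovery guarantees in these works presuppose that the structure is there. Chang et al. (2018) and Gao (2020) both point out that it may not be. A poor output from an algorithm does not settle the matter, since another transformation may succeed.

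The available tests concern groups of size one. Xu, Düker and Matteson (2021) test simultaneous diagonalizability in fixed dimension. Tsukuda and Matsuura (2021) test whether two large covariance matrices commute. We know of no result that decides, in high dimensions, whether (1.1) holds with groups of a prescribed maximal size $b\ge2$.

In this paper we answer that question for Gaussian series and fixed $b$. Under the conditions of Section 3, there are three findings.

1. Existence has a finite criterion that does not involve $\mathbf A$. The series is nearly segmentable once its cross-covariance matrices nearly satisfy a fixed list of polynomial identities (Theorem 1).
2. The criterion can be tested in polynomial time from $O(q^{1-c_b}+\log p)$ observations, provided that the row covariance is known or $p$ is at least a small power of $q$ (Theorem 2).
3. The minimax sample size is of order $\sqrt q+q/p$ when $p\ge\max(4,q^{2/(b+1)^2})$ and $\log p\le\sqrt q$. For fixed $p\ge4$ it is at least of order $q^{1-2/(b+1)^2}$ (Theorem 3).

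Thus, for a square matrix series, $\sqrt q$ time points are necessary and sufficient whatever the fixed group size. With few rows, the exponent tends to one as $b$ grows.

The matrix structure is also the main obstacle in Theorem 1, because there are $p^2$ cross-covariance matrices at each lag. For a fixed number of matrices, almost commuting implies nearly commuting in the normalized Frobenius norm (Glebsky, 2010; Filonov and Kachkovskiy, 2010; Bansil and Kachkovskiy, 2026). Hadwin and Shulman (2018) prove qualitative stability results for type I algebras. These results depend on the number of matrices. Theorem 1 does not, it covers every $b$, and its degree bound does not depend on the accuracy.

Several ideas are borrowed. The entropy argument in Lemma 1 is modelled on information-theoretic proofs of de Finetti theorems (Brandão and Harrow, 2013). Central polynomials are used as in the proof of the Artin–Procesi theorem (Rowen, 1980). Unbiased cycle estimates of traces, and exponents of the form $1-2/k$, appear in Li, Nguyen and Woodruff (2014) and Kong and Valiant (2017).

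Section 2 describes the procedures, Section 3 states their properties, and Section 4 treats tensors. The proofs are in the Appendix. We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\tau$ for the trace divided by the dimension, and $[x,y]=xy-yx$.

## 2 Methodology

### 2.1 Setting

Let $\mathbf Y_t$ be a stationary $p\times q$ series with mean zero, observed at $t=1,\dots,n$. Let $\mathbf y_t\in\mathbb R^{pq}$ stack its rows, and put $\Gamma(k)=E\mathbf y_{t+k}\mathbf y_t^{\rm T}$. The $(i,j)$ block $\Sigma_{ij}(k)$ of $\Gamma(k)$ is the $q\times q$ cross-covariance of rows $i$ and $j$. The row covariance is $S=p^{-1}\sum_i\Sigma_{ii}(0)$. Fix a maximal lag $k_0$ and a group size $b$.

For a finite family $\mathcal X=(X_\alpha)$ of real $q\times q$ matrices, put $\|\mathcal X\|_\tau^2=\sum_\alpha\tau(X_\alpha^{\rm T}X_\alpha)$. A *partition* $P=(P_l)$ is a set of orthogonal projections summing to $I$, and $E_PX=\sum_lP_lXP_l$. Define
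$$\operatorname{dist}_b(\mathcal X)=\min\{\|\mathcal X-E_P\mathcal X\|_\tau:\ \operatorname{rank}P_l\le b\text{ for all }l\}.$$

**Definition 1.** The distance of the series from a segmentation is $d_b=\operatorname{dist}_b(\mathcal X_Y)$, where
$$\mathcal X_Y=\big(p^{-1/2}S^{-1/2}\Sigma_{ij}(k)S^{-1/2}:\ 1\le i,j\le p,\ 0\le k\le k_0\big).$$

So $d_b^2$ is the sum of squared covariances discarded by the best grouping of the standardized series, divided by the number $pq$ of component series.

We have $d_b=0$ exactly when (1.1) holds with an invertible $\mathbf A$ and with groups of at most $b$ columns whose entries are uncorrelated across groups at lags up to $k_0$. Indeed, in that case the row covariance $S_x$ of $\mathbf X_t$ is block-diagonal and $S^{-1/2}\mathbf AS_x^{1/2}$ is orthogonal. The converse is immediate. For a fixed $\varepsilon>0$ we test
$$H_0:d_b=0\qquad\text{against}\qquad H_1:d_b\ge\varepsilon.\tag{2.1}$$

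Both procedures below use a bounded number of *stretches* of the sample. Each has $m+k_0$ consecutive observations, and they are separated by gaps of length $m$, where $m\asymp n$. The first stretch gives $\widehat S=(mp)^{-1}\sum_t\mathbf Y_t^{\rm T}\mathbf Y_t$, and on the others $\mathbf Y_t$ is replaced by $\mathbf Y_t\widehat S^{-1/2}$. If $S$ is known we take $\widehat S=S$. The $v$th remaining stretch gives $\widehat\Gamma_v(k)=m^{-1}\sum_t\mathbf y_{t+k}\mathbf y_t^{\rm T}$. Each sum has $m$ terms.

### 2.2 A test based on polynomial identities

A *multilinear $*$-polynomial* of degree $k$ is a real combination of products in which each of $x_1,\dots,x_k$ occurs once, transposed or not. It is a *$*$-identity for size $b$* if it vanishes on all real $b\times b$ matrices. For $b=1$, examples are $x-x^{\rm T}$ and $[x_1,x_2]$. For general $b$, an example is
$$s_{2b}=\sum_\sigma\operatorname{sgn}(\sigma)\,x_{\sigma(1)}\cdots x_{\sigma(2b)},$$
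which does not vanish for size $b+1$ (Amitsur and Levitzki, 1950).

Write $f(\mathcal X)$ for the family $(f(X_{\alpha_1},\dots,X_{\alpha_k}))$, indexed by all $(\alpha_1,\dots,\alpha_k)$. Let $D=D(b)$ be the integer in Theorem 1. In each degree up to $D$, fix a basis of the multilinear $*$-identities for size $b$. Summing over these bases, put
$$\delta_b^2(\mathcal X)=\sum_f\|f(\mathcal X)\|_\tau^2 .$$
This is a fixed linear combination of terms
$$\sum_{\alpha_1,\dots,\alpha_k}\tau\big(\text{a product of $2k$ factors containing each $X_{\alpha_a}$ twice}\big),\qquad k\le D,\tag{2.2}$$
where factors may be transposed. The test is as follows.

**Step 1.** Form $\widehat\Gamma_1,\dots,\widehat\Gamma_{2D}$.

**Step 2.** In each term (2.2) of $\delta_b^2(\mathcal X_Y)$, replace the $v$th factor by $p^{-1/2}$ times the corresponding block of $\widehat\Gamma_v$. Call the result $\widehat\delta^{\,2}$.

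**Step 3.** Reject $H_0$ if $\widehat\delta^{\,2}>\frac12c^2(1+\log q)^{-2\kappa}$. Here $c,\kappa$ are given by Theorem 1 with accuracy $\varepsilon/2$ and $L=2K^2\sqrt{k_0+1}$, and $K$ is as in Assumption 1.

For fixed $b$, direct summation takes time polynomial in $n,p,q$.

### 2.3 Estimating the distance directly

For a standardized series,
$$d_b^2=\frac1{pq}\sum_{k=0}^{k_0}\|\Gamma(k)\|_F^2-\max_P\frac1q\sum_le(P_l),\tag{2.3}$$
where $e(UU^{\rm T})=p^{-1}\sum_k\|\Gamma_U(k)\|_F^2$. Here $U$ has at most $b$ orthonormal columns and $\Gamma_U$ is the autocovariance of $\mathbf Y_tU$.

We estimate $\|\Gamma(k)\|_F^2$ by $\langle\widehat\Gamma_1(k),\widehat\Gamma_2(k)\rangle$. To estimate $e$, let $V_k$ and $V_k'$ have rows $\operatorname{Vec}(\mathbf Y_{t+k}U)^{\rm T}$, taken from the two stretches. Let $\Pi$ truncate singular values at $C_1(\sqrt m+\sqrt p)$, for a large constant $C_1$. Put
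$$\widehat e(U)=\frac1{m^2p}\sum_{k=0}^{k_0}\big\langle(\Pi V_k)(\Pi V_k')^{\rm T},\,(\Pi V_0)(\Pi V_0')^{\rm T}\big\rangle .$$
We compute $\widehat e$ on a net of small constant mesh and use the nearest net point elsewhere. Substitution in (2.3) gives $\widehat d^{\,2}$. This search is not polynomial-time.

## 3 Theoretical properties

### 3.1 A criterion for existence

A family is *$L$-bounded* if $\sum_\alpha X_\alpha X_\alpha^{\rm T}\preceq L^2I$ and $\sum_\alpha X_\alpha^{\rm T}X_\alpha\preceq L^2I$. The family $\mathcal X_Y$ is bounded whenever $\|\Gamma(k)\|_2$ and $\|S^{-1}\|_2$ are, however large $p$ is.

**Theorem 1.** *For every $b$ there is an integer $D(b)$ with the following property. For all $L,\varepsilon>0$ there are $c,\kappa>0$, depending only on $b,L,\varepsilon$, such that every $L$-bounded finite family of real $q\times q$ matrices satisfies*
$$\delta_b(\mathcal X)\le c\,(1+\log q)^{-\kappa}\quad\Longrightarrow\quad\operatorname{dist}_b(\mathcal X)\le\varepsilon .$$
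*Conversely, $\delta_b(\mathcal X)\le C(b,L)\operatorname{dist}_b(\mathcal X)$. For $b=1$ one can take $D=2$ and $\kappa=1/2$.*

**Remark 1.** The logarithm cannot be removed. On $(\mathbb R^2)^{\otimes M}$, take the two real symmetric Pauli matrices on each factor, divided by $\sqrt{2M}$. Then $\delta_1^2=O(1/M)=O(1/\log q)$. The two expectations on one factor have squares summing to at most $1/(2M)$ in any unit vector, so $\operatorname{dist}_1^2\ge1/2$.

### 3.2 The polynomial-time test

**Assumption 1.** The series is stationary and Gaussian with mean zero. For constants $K\ge2$ and $\rho\in(0,1)$, we have $\|\Gamma(k)\|_2\le K\rho^{|k|}$ for all $k$, and $K^{-1}I\preceq\sum_k\Gamma(k)e^{-\mathrm ik\omega}\preceq KI$ for all $\omega$.

Constants below may depend on $b,k_0,K,\rho$, on the accuracy, and on the error level $\gamma\in(0,1/2)$. They never depend on $n,p,q$.

**Theorem 2.** *Let $c_b=1/\{2D(b)\}$. Under Assumption 1, the test of Section 2.2 has both error probabilities at most $\gamma$ in (2.1) whenever*
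$$n\ge C\Big\{q^{1-c_b}+\log p+\frac qp(1+\log q)^{2\kappa}\Big\}.$$
*The last term is not needed if $S$ is known. For $b=1$, the first term may be replaced by $\{q(1+\log q)\}^{1/2}$.*

### 3.3 The minimax sample size

Let $n^*$ be the least $n$ at which some test of (2.1) has both error probabilities at most $1/4$, uniformly under Assumption 1.

**Theorem 3.** *(i) Under Assumption 1, for every $\theta>0$ we have $P(|\widehat d^{\,2}-d_b^2|\le\theta)\ge1-\gamma$ whenever $n\ge C(\sqrt q+q/p+\log p)$.*

*(ii) There are $\varepsilon_b,q_b>0$ such that, for $\varepsilon\le\varepsilon_b$, $q\ge q_b$ and $p\ge4$,*
$$n^*\ge c\min\big\{q^{1-2/(b+1)^2},\ \sqrt q+q/p\big\}.$$
*This holds even if the observations are independent and $S=I$ is known.*

*(iii) If in addition $p\ge q^{2/(b+1)^2}$ and $\log p\le\sqrt q$, then*
$$n^*\asymp\sqrt q+q/p .$$

Part (i) does not assume that a segmentation exists. It measures the quality of the best approximate one.

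**Remark 2.** For fixed $p\ge4$, known $S$ and small $\varepsilon$, Theorems 2 and 3 give $cq^{1-2/(b+1)^2}\le n^*\le Cq^{1-c_b}$. So some lower bound on $p$ is needed in (iii) when $S$ is known. We have not determined the exact exponent for fixed $p$ and $b\ge2$. Our $D(b)$ comes from a structure theorem in algebra and is not explicit. We also do not know whether the rate in (iii) is attainable in polynomial time for $b\ge2$.

## 4 Tensor-valued time series

Let $\mathbb Y_t\in\mathbb R^{p_1\times\cdots\times p_r}$, with $r$ fixed, and put $\wp=\prod_ap_a$ and $\bar p=\max_ap_a$. Unfolding along mode $a$ gives a matrix series with $q=p_a$ columns and $p=\wp/p_a$ rows. Let $S_a$ be its row covariance and $d_b^{(a)}$ its distance.

Standardize every mode $a$ by $S_a^{-1/2}$. One partition per mode, with ranks at most $b$, cuts the result into subtensors. Let $\mathbf d_b^2$ be the least possible sum of squared covariances between different subtensors, at lags $0,\dots,k_0$, divided by $\wp$.

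**Theorem 4.** *Let Assumption 1 hold for the vectorized series. Then $\mathbf d_b=0$ if and only if $\mathbb Y_t=\mathbb X_t\times_1\mathbf C_1\cdots\times_r\mathbf C_r$, with invertible $\mathbf C_a$ and with $\mathbb X_t$ a grid of subtensors of sides at most $b$ that are uncorrelated up to lag $k_0$. Moreover, $\mathbf d_b\asymp\max_ad_b^{(a)}$. Testing the modes one by one distinguishes $\mathbf d_b=0$ from $\mathbf d_b\ge\varepsilon$, with error probabilities at most $\gamma$,*

- *by exhaustive search if $n\ge C(\sqrt{\bar p}+\bar p^2/\wp)$;*
- *in polynomial time if $n\ge C\{\bar p^{1-c_b}+(\bar p^2/\wp)(1+\log\bar p)^{2\kappa}\}$.*

The case $r=2$ is the two-sided model $\mathbf Y_t=\mathbf B\mathbf W_t\mathbf A^{\rm T}$ of Gao (2020). The lower bound in Theorem 3 concerns a single mode and is not claimed for this joint hypothesis.

## Appendix: Proofs

Products and commutators of families are indexed by pairs of indices. If $\mathcal X$ is $L$-bounded, then $\|\mathcal X\mathcal Y\|_\tau$ and $\|\mathcal Y\mathcal X\|_\tau$ are at most $L\|\mathcal Y\|_\tau$. Also $\|\sum_\alpha\xi_\alpha X_\alpha\|_2\le L|\xi|$, and $E_P\mathcal X$ is $L$-bounded. Products of bounded families are bounded.

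Hence, for a multilinear $*$-polynomial $f$ and bounded families, $f(\mathcal X)$ is bounded and
$$\|f(\mathcal X)-f(\mathcal X')\|_\tau\le C_f\|\mathcal X-\mathcal X'\|_\tau.$$
Taking $\mathcal X'=E_P\mathcal X$ gives, for each multilinear $*$-identity for size $b$,
$$\|f(\mathcal X)\|_\tau\le C_f\operatorname{dist}_b(\mathcal X).\tag{A.1}$$
This is the converse in Theorem 1. Both sides of (A.1) are invariant under orthogonal changes of the index $\alpha$.

**Lemma 1.** *Let $\mathcal Z$ be a $1$-bounded family of symmetric $q\times q$ matrices, $\delta=\|[\mathcal Z,\mathcal Z]\|_\tau$ and $\lambda=1+\log q$. Then $\operatorname{dist}_1^2(\mathcal Z)\le C(\delta^2\lambda)^{1/6}$, with $C$ absolute.*

**Proof.** We may assume $0<\delta^2\lambda\le1$. Let $\mathcal Z$ have $M$ members. Draw independent uniform indices $\alpha_t$ and signs $\xi_t$, and put
$$B_t=(I+\xi_tZ_{\alpha_t}/2)^{1/2},\qquad R_t=B_t\cdots B_1,\qquad F_t=R_t^{\rm T}R_t.$$
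Then $EF_t=ER_tR_t^{\rm T}=I$.

The map $\Psi(X)=E\,B_1XB_1$ is self-adjoint for $\|\cdot\|_\tau$, and $0\preceq\Psi\preceq1$. For symmetric $X$,
$$E\|[X,R_t]\|_\tau^2=2\langle X,(1-\Psi^t)X\rangle\le2t\langle X,(1-\Psi)X\rangle=tE\|[X,B_1]\|_\tau^2.$$
The function $\sqrt{1\pm z/2}$ is $\frac12$-Lipschitz on $[-1,1]$. So $w_\alpha=\|[Z_\alpha,R_t]\|_\tau^2$ satisfies
$$E\sum_\alpha w_\alpha\le t\delta^2/(4M).\tag{A.2}$$

Put $h(F)=\tau(F\log F)-\tau(F)\log\tau(F)$, so that $0\le Eh(F_t)\le\lambda$. Condition on $R=R_t$ and $\alpha_{t+1}=\alpha$, and write $F=F_t$. The next value is $F_\pm=F\pm R^{\rm T}Z_\alpha R/2$. With $\sigma=F/\operatorname{tr}F$ and $\sigma_\pm=F_\pm/\operatorname{tr}F_\pm$, the expected increase of $h$ is
$$\tfrac12\sum_\pm\tau(F_\pm)\,\mathrm{KL}(\sigma_\pm\|\sigma),\tag{A.3}$$
where KL is the relative entropy of density matrices.

Set $z_\alpha=\tau(R^{\rm T}Z_\alpha R)/\tau(F)$ and $u=Z_\alpha-z_\alpha I$. Put $v_\alpha=\tau(Fu^2)$ and $a=\tau(R^{\rm T}uRu)$. Then
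$$\operatorname{tr}\{(\sigma_\pm-\sigma)u\}=\pm a/\{2\tau(F_\pm)\},\qquad\sigma_\pm\preceq3\sigma.$$
Passing to the diagonal entries in an eigenbasis of $u$ does not increase relative entropy, and relative entropy dominates the squared Hellinger distance. Cauchy–Schwarz therefore gives
$$[\operatorname{tr}\{(\sigma_\pm-\sigma)u\}]^2\le8\operatorname{tr}(\sigma u^2)\,\mathrm{KL}(\sigma_\pm\|\sigma).$$
Since $\tau(F_\pm)\le\frac32\tau(F)$, (A.3) is at least $a^2/(48v_\alpha)$. Also $a\ge v_\alpha-\sqrt{v_\alpha w_\alpha}$, so (A.3) is at least $(v_\alpha/2-w_\alpha)/48$. The last bound is trivial if $v_\alpha=0$.

Take $T=\lceil M\sqrt\lambda/\delta\rceil$. At some $t<T$, the increase of $Eh(F_t)$ is at most $\lambda/T$. With (A.2), this yields
$$E\sum_\alpha\|(Z_\alpha-z_\alpha I)F^{1/2}\|_\tau^2=E\sum_\alpha v_\alpha\le\frac{96M\lambda}T+\frac{T\delta^2}{2M}\le97\delta\sqrt\lambda=:\eta^2.\tag{A.4}$$

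We now choose basis vectors one at a time. Let $Q$, of rank $d$, project onto the complement of those already chosen. The *cost* of a new unit vector $x$ in the range of $Q$ is $\sum_\alpha|(Q-xx^{\rm T})Z_\alpha x|^2$. Let $G_d$ be $q\eta^2$ plus the costs so far, so that
$$q\eta^2+\sum_\alpha\|QZ_\alpha(I-Q)\|_F^2\le G_d.$$
By (A.4) and $EF=I$,
$$E\sum_\alpha\|Q(Z_\alpha-z_\alpha I)QF^{1/2}\|_F^2\le2G_d,\qquad E\|QF^{1/2}\|_F^2=d.$$
Hence some column of some realization of $QF^{1/2}$, once normalized, has cost at most $2G_d/d$. Choosing it gives $G_{d-1}\le(1+2/d)G_d$.

Stop at $d=\lfloor\theta q\rfloor$, where $G_d\le6q\eta^2/\theta^2$, and complete the basis arbitrarily. Then $\operatorname{dist}_1^2(\mathcal Z)\le12\eta^2/\theta^2+\theta$. Take $\theta=\eta^{2/3}$ if $\eta\le1$; otherwise the claim is trivial. $\Box$

Let $\mathrm{Id}_j$ be the ideal of ordinary identities, without transposes, of $j\times j$ matrices. We use two published results.

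- There is a multilinear polynomial $g_j(u_1,\dots,u_{j^2};v_1,v_2,\dots)$, alternating in the $u$'s, whose values on $j\times j$ matrices are scalar and not all zero (Razmyslov; see Rowen, 1980, Section 1.4). We take $g_1=u_1$.
- In characteristic zero, consider an ideal of the free algebra that is closed under substitution and contains the Capelli identities of some rank. It is the ideal of identities of a finite-dimensional algebra over an extension field (Kemer, 1991; see Aljadeff et al., 2020).

A polynomial alternating in $j^2+1$ variables vanishes on $j\times j$ matrices. So $\mathrm{Id}_j$ contains the Capelli identities of that rank, and also
$$[g_j,y]\qquad\text{and}\qquad g_j(u;v)\,y-\sum_{i=1}^{j^2}g_j(u_1,\dots,u_{i-1},y,u_{i+1},\dots,u_{j^2};v)\,u_i.\tag{A.5}$$

**Lemma 2.** *For $j\ge2$ there is an even $e_j$ such that $(\mathrm{Id}_{j-1})^{e_j}$ lies in the substitution-closed ideal generated by $\mathrm{Id}_j$ and $g_j$.*

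**Proof.** By Kemer's theorem, this ideal consists of the identities of a finite-dimensional algebra, over a field that we may take algebraically closed. Its simple quotients are matrix algebras satisfying $\mathrm{Id}_j$ and $g_j=0$, so they have size less than $j$. Elements of $\mathrm{Id}_{j-1}$ therefore take values in the radical, which is nilpotent. $\Box$

**Lemma 3.** *There is $D_*(b)$ with the following property. If $M_k(\mathbb F)$, with $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$ and conjugate transposition, satisfies the multilinear $*$-identities for size $b$ of degree at most $D_*$, then $k\dim_{\mathbb R}\mathbb F\le b$.*

**Proof.** For each $\mathbb F$, it suffices to find one $*$-identity that fails for the least $k$ with $k\dim\mathbb F>b$, and to multilinearize it. For $\mathbb R$, use $s_{2b}$.

For a polynomial $\phi=\sum_ac_at_1^{a_1}\cdots t_r^{a_r}$, write $\phi[x;y]=\sum_ac_ax^{a_1}y_1x^{a_2}\cdots y_{r-1}x^{a_r}$. If $x$ is diagonalizable with spectral idempotents $e_t$, this equals
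$$\sum\phi(t_1,\dots,t_r)\,e_{t_1}y_1e_{t_2}\cdots y_{r-1}e_{t_r}.$$
Take $x$ skew, so that its spectrum is symmetric about zero.

For $\mathbb C$, let $\phi=\prod_{i\le k}t_i\prod_{i<j}(t_i^2-t_j^2)$. A nonzero term requires $2k>b$ distinct eigenvalues, so this gives an identity for size $b$. It fails in $M_k(\mathbb C)$ at $x=\mathrm i\operatorname{diag}(1,\dots,k)$ and $y_i=e_{i,i+1}$.

For $\mathbb H$, use the $4k$ variables $t_1,s_1,\dots,t_{2k},s_{2k}$, in this order. Require the $y$ between $t_i$ and $s_i$ to be skew, and let
$$\phi=\prod_{i\ne j}(t_i-t_j)(t_i+s_j)(s_i-s_j).$$
Real skew matrices with simple spectrum are dense among skew matrices. For such an $x$, we have $e_tye_{-t}=0$ whenever $y$ is skew. A nonzero term thus requires the $4k>b$ eigenvalues $t_i,-s_i$ to be distinct, so we again have an identity for size $b$.

The complexification of $M_k(\mathbb H)$ is $M_{2k}(\mathbb C)$ with the symplectic involution. There $x=\operatorname{diag}(\pm1,\dots,\pm k)$ is skew, and so are the matrix units $e_{t,-t}$. Let the $t_i$ list the eigenvalues, put $s_i=-t_i$, and use matrix units for all the $y$'s. The value is nonzero. $\Box$

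**Proof of Theorem 1.** For $b=1$, apply Lemma 1 to the symmetric parts of the $X_\alpha$, after rescaling. For general $b$, put $N=3b^2$ and $\ell_1=N$, and define recursively
$$D_j=\ell_j(1+\deg g_j),\qquad\ell_{j+1}=\max(N,e_{j+1}D_j),\qquad D=\max(D_b,ND_*).$$

Suppose that the conclusion fails for some $L$ and $\varepsilon$. Then there are $L$-bounded families $\mathcal X^{(\nu)}$ of dimensions $q_\nu$ with $\operatorname{dist}_b>\varepsilon$ and $\delta_b\le\lambda_\nu^{-\nu}$, where $\lambda_\nu=\nu(1+\log q_\nu)$. Adjoin $I$ and all transposes to each family. The $*$-identities are stable under these substitutions, so $\delta_b$ and $\operatorname{dist}_b$ change by bounded factors. We suppress $\nu$ and pass to subsequences freely.

Call a quantity *negligible* if it is $o(\lambda^{-A})$ for every $A$. Write $\approx$ for equality up to an error with negligible $\|\cdot\|_\tau$. Negligibility is preserved by sums, positive powers and multiplication by $\lambda$. Along a subsequence, a quantity is either negligible or at least $\lambda^{-A}$ for some $A$.

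Call a sequence of bounded families *bad* if:

- each family contains $I$ and is closed under transposition;
- $\log(\text{dimension})\le\lambda$;
- $\delta_b$ is negligible, and $\operatorname{dist}_b$ stays away from zero.

We show that there is no bad sequence.

*Step 1: localization.* Let $\mathcal X$ be bad. Let $\mathcal Z$ be a family of symmetric matrices, given by fixed multilinear $*$-polynomials in $\mathcal X$, with $[\mathcal Z,\mathcal X]\approx0$. We claim that $\mathcal X$ can be replaced by a bad compression for which $\mathcal Z\approx zI$, with $z$ a real vector. Any finite list of polynomial relations $\approx0$ can be retained.

By the Leibniz rule, $[\mathcal Z,\mathcal Z]\approx0$. Lemma 1 gives a basis and a diagonal family $\mathcal Z'\approx\mathcal Z$. Let $z_i$ be the vector of its $i$th diagonal entries, and put $w_{ij}=q^{-1}\sum_\alpha(X_\alpha)_{ij}^2$. Then $\sum w_{ij}\le C$, and
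$$\sum_{i,j}w_{ij}|z_i-z_j|^2=\|[\mathcal Z',\mathcal X]\|_\tau^2\le\eta^2$$
for some negligible $\eta>0$.

Any $q$ points of a metric space have a random partition into cells of diameter at most $\Delta$ that separates two points with probability at most $C(1+\log q)/\Delta$ times their distance (Bartal, 1996). Apply this to the $z_i$ with $\Delta=\sqrt\eta$. By Cauchy–Schwarz, some outcome $P$ has $\|\mathcal X-E_P\mathcal X\|_\tau^2\le C\lambda\sqrt\eta$. Moreover, $\mathcal Z'$ is within $\sqrt\eta$ of a family that is scalar on each cell.

Thus all the desired relations hold, up to negligible error, for $E_P\mathcal X=\bigoplus_l\mathcal X^l$. Their squared errors are averages over the cells, with weights $\tau(P_l)$. Also
$$\operatorname{dist}_b^2(E_P\mathcal X)\le\sum_l\tau(P_l)\operatorname{dist}_b^2(\mathcal X^l).$$
The left side stays away from zero and the distances are bounded. So the cells on which $\operatorname{dist}_b(\mathcal X^l)$ exceeds a fixed positive number have total weight bounded below. One of them has total squared error at most a constant times the average. This cell proves the claim.

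*Step 2: descent.* Say that $\mathcal X$ has *level $j$* if $f(\mathcal X)\approx0$ for all multilinear $f\in\mathrm{Id}_j$ of degree at most $D_j$. A bad sequence has level $b$. Take a bad sequence with the least possible level $j\ge1$.

Let $\mathcal W=\mathcal X^{\ell_j}$ be the family of words of length $\ell_j$. It contains all shorter words. Put $\mathcal H=g_j(\mathcal W,\dots,\mathcal W)$, with symmetric and skew parts $\mathcal H^+$ and $\mathcal H^-$.

By (A.5), $[\mathcal H,\mathcal X]\approx0$. Transposing gives $[\mathcal H^\pm,\mathcal X]\approx0$, and hence $[\mathcal H^-,\mathcal H^-]\approx0$. Apply Step 1 to $\mathcal H^+$ together with the symmetrized products of two members of $\mathcal H^-$. We may then assume
$$H_\beta^+\approx a_\beta I,\qquad H_\beta^-H_{\beta'}^-\approx-s_{\beta\beta'}I,\qquad s_{\beta\beta'}=\tau(H_\beta^{-\rm T}H_{\beta'}^-),\tag{A.6}$$
with errors summed in square over the indices.

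We claim that $\mathcal H$ is not negligible. For $j=1$, it contains $I$. Suppose that $j\ge2$ and $\mathcal H\approx0$. Let $f\in\mathrm{Id}_{j-1}$ be multilinear of degree at most $D_{j-1}$, and put $\mathcal F=f(\mathcal X)$. The reversal of $f$ also lies in $\mathrm{Id}_{j-1}$, and up to reindexing it gives $\mathcal F^{\rm T}$.

Consider a product of $e_j$ copies of $f$ or its reversal, in disjoint variables. By Lemma 2, it is a multilinear element of $\mathrm{Id}_j$ plus a combination of terms $w\,g_j(w_1,w_2,\dots)\,w'$. The degree is at most $\ell_j$, so all the words have length at most $\ell_j$. Hence every such product of $\mathcal F$ and $\mathcal F^{\rm T}$ is negligible.

The map $\Phi(X)=\sum_\beta(F_\beta XF_\beta^{\rm T}+F_\beta^{\rm T}XF_\beta)$ is self-adjoint. The sum of the squared norms of these products is $\langle I,\Phi^{e_j}I\rangle$. By Jensen's inequality, this is at least $\langle I,\Phi I\rangle^{e_j}=(2\|\mathcal F\|_\tau^2)^{e_j}$. So $\mathcal F\approx0$ and the sequence has level $j-1$, a contradiction. We may therefore assume $\|\mathcal H\|_\tau\ge\lambda^{-A}$.

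*Step 3: the words nearly span a space of bounded dimension.* If $\mathcal H^-\approx0$, put $J=0$ and $t=0$. Otherwise assume $\|\mathcal H^-\|_\tau\ge\lambda^{-A}$, enlarging $A$ as needed. Skewness gives
$$\|\mathcal H^-\mathcal H^-\|_\tau^2=\tau\Big\{\Big(\sum_\beta H_\beta^{-\rm T}H_\beta^-\Big)^2\Big\}\ge\|\mathcal H^-\|_\tau^4.$$
By (A.6), eventually $\|s\|_F\ge\frac12\|\mathcal H^-\|_\tau^2=\frac12\operatorname{tr}s$. The top eigenvalue $\sigma$ of $s$ is thus at least $\lambda^{-2A}/4$. Let $\xi$ be a unit eigenvector, and put $J=\sigma^{-1/2}\sum_\beta\xi_\beta H_\beta^-$ and $t=\sigma^{1/2}\xi$. Then $\|J\|_2\le C\lambda^A$, $J^2\approx-I$ and $JH_\beta^-\approx-t_\beta I$. It follows that $H_\beta^-\approx t_\beta J$.

In both cases $H_\beta\approx a_\beta I+t_\beta J$, and $|a|^2+|t|^2\ge\lambda^{-2A}/2$. Substitute this in the second identity of (A.5), evaluated on $\mathcal W$. Let $W_{\beta,1},\dots,W_{\beta,j^2}$ be the alternating arguments of $H_\beta$. Let $r_\beta^2$ be the sum, over $W\in\mathcal W$, of the squared distance of $(a_\beta I+t_\beta J)W$ from the span of the $W_{\beta,i}$ and $JW_{\beta,i}$. We obtain that $\sum_\beta r_\beta^2$ is negligible.

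By averaging, some $\beta$ has $r_\beta^2/(a_\beta^2+t_\beta^2)$ negligible. Multiply on the left by $(a_\beta I-t_\beta J)/(a_\beta^2+t_\beta^2)$, and use $J^2\approx-I$ if $t_\beta\neq0$. This shows that $\mathcal W$ is within negligible distance of a family in
$$\operatorname{span}\{W_{\beta,i},\ JW_{\beta,i},\ J^2W_{\beta,i}:\ i\le j^2\},$$
a space of dimension at most $N$.

*Step 4: passage to the limit.* After an orthogonal change of index, $\mathcal X$ consists of $N$ matrices $x_1,\dots,x_N$ of bounded operator norm and a remainder with $\|\cdot\|_\tau\to0$. Consider the algebra of operator-norm bounded sequences, modulo those whose $\|\cdot\|_\tau$ tends to zero along a fixed free ultrafilter. In it, let $\mathcal V_k$ be the span of the words of length at most $k$ in the $x_i$ and $x_i^{\rm T}$.

Each word of length at most $N$ is a combination of members of $\mathcal W$, with coefficients bounded in $\ell^2$. Step 3 thus gives $\dim\mathcal V_N\le N$. Since $\dim\mathcal V_0=1$, the chain stabilizes, and $\mathfrak A=\mathcal V_N$ is a finite-dimensional real $C^*$-algebra. As $D\ge ND_*$, it satisfies the multilinear $*$-identities of degree at most $D_*$. By Lemma 3, it is a direct sum of algebras $M_k(\mathbb F)$ with $k\dim\mathbb F\le b$.

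The inclusion of $\mathfrak A$ lifts to $*$-homomorphisms $\pi_\nu$ into the matrix algebras, possibly not unital. We recall this standard construction because the field is real.

1. Lift the diagonal matrix units in turn. Compress a symmetric representative to the complement of the earlier lifts, and round its eigenvalues to $0$ or $1$.
2. Lift each $e_{r1}$ by compressing a representative between the lifts of $e_{11}$ and $e_{rr}$, and rounding its singular values. Shrink the lift of $e_{11}$ to the intersection of the initial spaces.
3. If $\mathbb F\ne\mathbb R$, lift the unit $\mathrm i$ in that corner by rounding the singular values of a skew representative. Shrink the corner to its range.
4. If $\mathbb F=\mathbb H$, do the same for $\mathrm j$, after replacing a skew representative $u$ by $(u+\mathrm iu\mathrm i)/2$, which anticommutes with $\mathrm i$.

Each shrinking removes a vanishing fraction of the dimensions.

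The representation $\pi_\nu$ splits orthogonally into invariant subspaces of dimension at most $b$. Also $\|x_i^{(\nu)}-\pi_\nu(x_i)\|_\tau\to0$ along the ultrafilter. Hence $\operatorname{dist}_b(\mathcal X)\to0$ along the ultrafilter, contradicting badness. $\Box$

**Lemma 4.** *Let Assumption 1 hold and $n\ge C\log(2pq)$.*

*(i) The stretches are within total variation distance $\gamma/4$ of independent copies.*

*(ii) If $S$ is estimated and $mp\ge Cq$, then with probability at least $1-\gamma/4$ we have $\widehat S\succeq I/(2K)$, and the family $\mathcal X'$ obtained by using $\widehat S$ in Definition 1 satisfies $\|\mathcal X'-\mathcal X_Y\|_\tau\le C\sqrt{q/(mp)}$.*

*(iii) For independent stretches and a given $\widehat S\succeq I/(2K)$, every matrix $H$ satisfies $\operatorname{Var}\langle\widehat\Gamma_v(k),H\rangle\le C\|H\|_F^2/m$.*

**Proof.** The covariance matrix of each stretch has eigenvalues in $[K^{-1},K]$. The covariances between stretches have squared Frobenius norm at most $Cnpq\rho^{2m}$. This bounds the Kullback–Leibler divergence up to a constant, and Pinsker's inequality gives (i).

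For a unit vector $a$, the quantity $a^{\rm T}\widehat Sa$ is a Gaussian quadratic form whose matrix has Frobenius norm $(mp)^{-1/2}$ and operator norm $(mp)^{-1}$. The Hanson–Wright inequality and a net give $\|\widehat S-S\|_2\le C\sqrt{q/(mp)}$, and (ii) follows.

The quadratic form in (iii) has a matrix of Frobenius norm $\|H\|_F/\sqrt m$, and the Gaussian vector has bounded covariance. $\Box$

In the next two proofs we treat the stretches as independent and condition on $\widehat S$. Then $\Gamma$ denotes the autocovariance of $\mathbf Y_t\widehat S^{-1/2}$.

**Proof of Theorem 2.** The statistic $\widehat\delta^{\,2}$ is unbiased for $\delta_b^2(\mathcal X')$. Fix a term (2.2) and its lags. It is a multilinear form $\Phi$ in $2k$ independent estimates.

For a nonempty set $\mathcal I$ of positions, let $\Phi_{\mathcal I}$ be the coefficient tensor obtained by putting the true values in all other positions. The Hoeffding decomposition and Lemma 4(iii) give
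$$\operatorname{Var}\Phi\le\sum_{\mathcal I\ne\emptyset}(C/m)^{|\mathcal I|}\|\Phi_{\mathcal I}\|_F^2.$$

Removing $\mathcal I$ cuts the cyclic product into $|\mathcal I|$ words, some possibly empty. An index $\alpha_a$, which now takes $p^2$ values, is of one of three kinds.

- If both occurrences are removed, it contributes a factor $p^{-1}I_{p^2}$, of Frobenius norm one.
- If one is removed, it is a free index and carries a factor $p^{-1/2}\le1$.
- If neither is removed, it is summed inside the tensor product of the words.

Introduce independent Gaussian matrices $G_a=\sum_\alpha g_{a,\alpha}X'_\alpha$, with the sum over the relevant lag. A summed index is an expectation over $G_a$. The sum of squares over a free index is an expectation of the squared norm. By Jensen's inequality,
$$\|\Phi_{\mathcal I}\|_F^2\le q^{-2}E\prod_{\text{words }w}\|w(G)\|_F^2\le Cq^{|\mathcal I|-2}.$$
The last step uses Hölder's inequality and the noncommutative Khintchine inequality $E\tau\{(G_a^{\rm T}G_a)^r\}\le C_rL^{2r}$ (Lust-Piquard and Pisier, 1991). Therefore
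$$\operatorname{Var}\widehat\delta^{\,2}\le C\sum_{s=1}^{2D}q^{s-2}m^{-s}.$$

Put $\zeta=c(1+\log q)^{-\kappa}$. If $m\ge C'q^{1-1/(2D)}$, the variance is at most $C/(C'q)$. This is an arbitrarily small multiple of $\zeta^4$ when $C'$ is large. For $b=1$ we have $D=2$ and $\kappa=1/2$, and the same holds if $m\ge C'\{q(1+\log q)\}^{1/2}$.

Under $H_0$, (A.1) and Lemma 4(ii) give $\delta_b(\mathcal X')\le\zeta/2$. Under $H_1$, we have $\operatorname{dist}_b(\mathcal X')>\varepsilon/2$, so Theorem 1 gives $\delta_b(\mathcal X')>\zeta$. Chebyshev's inequality completes the proof. $\Box$

**Proof of Theorem 3(i).** By Lemma 4(ii), it suffices to estimate $\operatorname{dist}_b^2(\mathcal X')$, which is given by (2.3). Put $\sigma^2=m^{-2}+(mp)^{-1}$. By Lemma 4(iii), the estimate of the first term in (2.3) is unbiased with variance $O(\sigma^2)$.

Fix $U$ and $k$. Without truncation, the $k$th summand of $\widehat e(U)$ is unbiased for $\|\Gamma_U(k)\|_F^2/p$, with variance $O(\sigma^2)$. If $C_1$ is large, truncation is inactive with probability at least $0.99$. The truncated summand equals $(N_+^2-N_-^2)/4$, where
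$$N_\pm=(m\sqrt p)^{-1}\big\|(\Pi V_k)(\Pi V_k')^{\rm T}\pm(\Pi V_0)(\Pi V_0')^{\rm T}\big\|_F.$$

The map $\Pi$ is the Frobenius projection onto a convex set, so it is $1$-Lipschitz. Hence $N_\pm$ is a Lipschitz function of the underlying standard Gaussian vector, with constant $C(\sqrt m+\sqrt p)/(m\sqrt p)\le C\sigma$. It is within $\theta'$ of its median except with probability $2e^{-c\theta'^2/\sigma^2}$. The medians are bounded, because $E\|V_kV_k'^{\rm T}\|_F^2\le Cm^2p$.

For small $\sigma$, there is an outcome on which truncation is inactive, the untruncated summand is within $\theta'$ of its mean, and both $N_\pm$ are within $\theta'$ of their medians. So the medians give the correct value up to $C\theta'$. It follows that
$$P\{|\widehat e(U)-e(UU^{\rm T})|>C\theta'\}\le Ce^{-c\theta'^2/\sigma^2}.$$

The function $e$ is $C$-Lipschitz in $U$, and a $\theta'$-net has at most $(C/\theta')^{bq}$ points. A union bound applies once $\sigma^{-2}\ge Cq$, which holds if $m\ge C(\sqrt q+q/p)$. A partition has at most $q$ members, so the error in (2.3) is at most $C\theta'$. Take $\theta'$ to be a small multiple of $\theta$. $\Box$

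**Lemma 5.** *Let $\Lambda=(b+1)^2$. For some $N$ there are two pairs $X=(X_1,X_2)$ and $X'=(X_1',X_2')$ of symmetric $N\times N$ contractions such that:*

- *$X$ is block-diagonal with blocks of size at most $b$;*
- *$X'$ has a direct summand that generates $M_{b+1}(\mathbb R)$;*
- *every word of length less than $\Lambda$ has the same trace at $X$ and at $X'$.*

**Proof.** Let $\mu=\sum_{i\le r}w_i\delta_{t_i}$, with rational $w_i>0$, $\sum w_i\le1$, and distinct rational $t_i\in[-1,1]$. Associate with $\mu$ the pair $x=(\sqrt{w_iw_j})$ and $y=\operatorname{diag}(t_i)$, which generates $M_r(\mathbb R)$. A word with $s\ge1$ letters $x$ has trace $\int t_1^{k_1}\cdots t_s^{k_s}\,d\mu^{\otimes s}$, and its length is $s+\sum k_i$. Let $v(\mu)$ list these rational numbers over the multisets $\{k_1,\dots,k_s\}$ with $s+\sum k_i<\Lambda$.

We claim that the vectors $v(\mu)$ with $r=b$ span the whole space. Otherwise, separate a linear relation by its degree in $w$. This gives a nonzero symmetric polynomial $Q(t_1,\dots,t_s)$ with $s+\deg Q<\Lambda$, whose integral vanishes identically in the $w_i$ and $t_i$. Extracting coefficients in $w$ shows that $Q$ vanishes at all points with at most $b$ distinct coordinates.

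Let $r'\ge b+1$ be the least number of distinct coordinates at a point where $Q\ne0$. Restrict $Q$ to the coincidence pattern of that point, obtaining a nonzero polynomial in $r'$ variables. It vanishes when two of these variables merge. At such a point, symmetry makes the partial derivatives of $Q$ in all the merged coordinates equal. Their sum is zero, because $Q$ vanishes along the merged pattern, so each is zero.

The restriction is therefore divisible by $\prod_{i<j}(t_i-t_j)^2$. Hence $s+\deg Q\ge r'+r'(r'-1)\ge\Lambda$, a contradiction.

The $1\times1$ pairs $(0,t)$ adjust the traces of $y^k$, $0\le k<\Lambda$, arbitrarily, without affecting words that contain $x$. So the vector of traces of a pair with $r=b+1$ is a rational combination of those of pairs of size at most $b$. Clear denominators, move the negative terms to the other side, and take direct sums. $\Box$

**Proof of Theorem 3(ii) and (iii).** Put $h=\lfloor p/4\rfloor$ and identify $\mathbb C^h$ with $\mathbb R^{2h}$. For a unitary $U$, let
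$$W(U)=\begin{pmatrix}0&U\\U^{\rm T}&0\end{pmatrix},\qquad\Delta_X(U)=\tfrac14\{W(U)\otimes X_1+W(\mathrm iU)\otimes X_2\},$$
where $W(U)$ is padded with zeros to size $p$. Then $\|\Delta_X(U)\|_2\le1/2$. The matrices $W(U)$ and $W(\mathrm iU)$ are traceless and Frobenius-orthogonal, with squared norms $4h\asymp p$.

Let $M=\lfloor q/(2N)\rfloor$. Draw a uniformly distributed system of mutually orthogonal $q\times N$ orthonormal frames $V_1,\dots,V_M$, and independent Haar unitaries $U_l$. Given these, let the observations be independent Gaussian with covariance
$$I+\sum_{l\le M}(I\otimes V_l)\Delta_X(U_l)(I\otimes V_l)^{\rm T}.$$
Assumption 1 holds, $S=I$ and $d_b=0$. For the alternative, replace $X$ by $X'$.

To bound $d_b$ under the alternative, subtract the multiples of $I$ from $\mathcal X_Y$, which does not change $\operatorname{dist}_b$. On each frame the remaining family is, up to an orthogonal change of index and a factor bounded above and below, the pair $X'$. Some substitution of words in $s_{2b}$ is nonzero at $X'$. Give each letter its own variable and apply (A.1). The frames fill a fixed fraction of the dimensions, so $d_b\ge\varepsilon_b>0$.

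We compare the two mixtures by changing one frame at a time, revealing the other frames and unitaries. It suffices to treat one uniform frame $V$ in dimension $q'\ge q/2$. Put $\Theta_X=(I\otimes V)\Delta_X(U)(I\otimes V)^{\rm T}$, and let $L_X$ be the likelihood ratio of this mixture against white noise. For $A,B\in\{X,X'\}$, Gaussian integration gives
$$\langle L_A,L_B\rangle=H_{AB}(1),\qquad H_{AB}(z)=E\det(I-z\Theta_A\widetilde\Theta_B)^{-n/2},$$
where the tilde marks an independent draw.

The coefficient of $z^k$ is an orthogonally invariant polynomial of degree $k$ in each of the two pairs, padded to size $q'$. It is therefore a polynomial in traces of words of length at most $k$ (Procesi, 1976). By Lemma 5, the coefficients with $k<\Lambda$ cancel in
$$\|L_X-L_{X'}\|^2=H_{XX}(1)-2H_{XX'}(1)+H_{X'X'}(1).$$

To bound the remainders, condition on $R=V^{\rm T}\widetilde V$ and put $r=\|R\|_2^2\le1$. The conditional version of $H_{AB}$ is $H_R(z)=Ee^{\varphi(z)}$, where
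$$\varphi(z)=\frac n2\sum_{k\ge1}\frac{z^k}k\operatorname{tr}T^k,\qquad T=\Delta_A(U)(I\otimes R)\Delta_B(\widetilde U)(I\otimes R)^{\rm T}.$$
Since $\|T\|_2\le r/4$, for complex $z$ with $|z|r\le2$ we have $|\varphi(z)|\le Cnp|z|r$.

A second bound does not involve $p$. The matrix $T$ has two nonzero diagonal blocks, both complex linear. Replacing $U$ by $e^{\mathrm i\psi}U$ multiplies them by $e^{\pm\mathrm i\psi}$. Averaging over $\psi$ shows that $E_U\varphi(z)=0$.

Also, $\varphi(z)$ is Lipschitz in $U$, for the Frobenius norm, with constant $Cn|z|r\sqrt p$. Haar measure on $U(h)$ satisfies a log-Sobolev inequality with constant $O(1/h)$ (Meckes and Meckes, 2013). Hence $E\exp\{\operatorname{Re}\varphi(z)\}\le\exp(Cn^2|z|^2r^2)$. Together,
$$|H_R(z)|\le\exp\{C\min(np|z|r,\ n^2|z|^2r^2)\}.$$

Cauchy's estimate on $|z|=1/(nr)$ bounds the $k$th coefficient by $C(nr)^k$. If $nr\le1/2$, sum these bounds over $k\ge\Lambda$. Otherwise, bound $H_R(1)$ and the first $\Lambda$ coefficients separately. In both cases the remainder is at most
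$$C(nr)^\Lambda\exp\{Cn\min(n,p)\,r\}.$$

Each entry of $R$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^{q'}$, so $Ee^{cqr}\le C$. If $n\le c'(\sqrt q+q/p)$ with $c'$ small, then $n\min(n,p)$ is a small multiple of $q$. It follows that $\|L_X-L_{X'}\|^2\le C(n/q)^\Lambda$.

Summing over the $M$ replacements bounds the total variation distance between the two mixtures by $Cq(n/q)^{\Lambda/2}$. This is less than $1/2$ if also $n\le c'q^{1-2/\Lambda}$, which proves (ii).

Under the conditions of (iii), $q^{1-2/\Lambda}\ge\max(\sqrt q,q/p)$. So (ii) gives the lower bound. For the upper bound, use (i) with $\theta=\varepsilon^2/3$, and reject when $\widehat d^{\,2}>\varepsilon^2/2$. $\Box$

**Proof of Theorem 4.** Let $\Gamma$ collect the autocovariances of the fully standardized tensor, and let $E_a$ apply a partition in mode $a$. The $E_a$ are commuting orthogonal projections, so
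$$\max_a\|(1-E_a)\Gamma\|_F\le\|(1-E_1\cdots E_r)\Gamma\|_F\le\sum_a\|(1-E_a)\Gamma\|_F.$$
Standardizing another mode commutes with $E_a$ and changes Frobenius norms by bounded factors. Hence $\mathbf d_b\asymp\max_ad_b^{(a)}$.

If the $\mathbf C_a$ exist, each unfolding satisfies (1.1), because transforming other modes preserves uncorrelatedness between the groups of mode $a$. Thus $\mathbf d_b=0$. Conversely, if $\mathbf d_b=0$, take $\mathbf C_a$ to be $S_a^{1/2}$ times an orthogonal matrix adapted to the partition of mode $a$.

Finally, apply Theorem 2 or Theorem 3(i) to each mode, at level $\gamma/r$ and with a smaller separation. The term $\log p\le r\log\bar p$ is absorbed. $\Box$
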